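\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\dt}{\mathrm{\Delta}t}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\mathsf{diag}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dv}{div}

\title{Time step restrictions for Newton's method in fully implicit
solvers for degenerate parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Implicit Euler and Crank--Nicolson finite difference schemes for
  $u_t=\nabla\cdot(D(u)\nabla u)$ lead to a nonlinear system at each
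  time step. Newton's method, started from the previous time level, is
  known to converge for $\dt\le Ch$ when $D\ge0$ and the previous time
  level have Lipschitz continuous derivatives.

  Under the same regularity assumptions we prove quadratic convergence
  for all $\dt\le\tau_0$, with $\tau_0$ and the rate independent of
  $h$, even if $D$ vanishes. The result holds on uniform grids in a
  cube of any dimension, with periodic or time-independent Dirichlet
  conditions. It follows from a computable criterion that also covers
  rough data. For $D(u)=|u|^m$, $m>1$, and non-negative data whose
  pressure $u^m$ extends to a non-negative $C^\gamma$ function,
  $0<\gamma\le2$, the criterion gives convergence of order
  $\min\{2,m\}$, uniformly in $h$, for $\dt\le ch^{2-\gamma}$ (in more
  than one dimension, with periodic or constant boundary values). For
  each $\gamma<2$, a one-dimensional example shows that the number of
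  iterations is unbounded when $\dt/h^{2-\gamma}\to\infty$.
\end{abstract}

\section{Introduction}
The decay of stone exposed to pollutants takes place over years, while
the layers in which it happens are thin. Simulations of models such as
the one for marble sulfation in \cite{ADN04} therefore need both long
time intervals and fine grids. The same is true of many filtration
problems, where in addition the diffusion coefficient vanishes in the
dry region. Fully implicit schemes are attractive in this situation,
because their time step is not tied to the grid by a parabolic
stability condition. The advantage is partly lost, however, if the
nonlinear solver imposes a restriction of its own.

The scalar prototype of these problems is
\begin{equation}\label{eq:pm}
  \frac{\partial u}{\partial t}=\nabla\cdot\left(D(u)\nabla u\right),
  \qquad D\ge0 .
\end{equation}
Donatelli, Semplice and Serra-Capizzano \cite[Theorem 2.7]{DSS09}
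considered a finite difference Implicit Euler scheme for \eqref{eq:pm},
and Semplice \cite[Theorem 2.3]{Sem10} its Crank--Nicolson counterpart.
Assuming that $D$ and the solution at the previous time level have
Lipschitz continuous derivatives, they deduced from the Kantorovich
theorem that Newton's method converges if $\dt\le Ch$. The mesh size
enters through the Lipschitz constant of the Jacobian in the maximum
norm, which is of order $\dt/h^2$.

The other quantitative results on Newton's method for degenerate
equations that we know also depend on the mesh. For regularised
problems, the conditions of Radu, Pop and Knabner \cite{RPK06} bound
$\dt$ by positive powers of $h$ and of the regularisation parameter
(see also \cite{LR16,BKN18}). The local convergence theorem of Brenner
and Canc\`es \cite{BC17} needs no regularisation, but its constants
depend on the grid. For systems with a diagonal convex or concave
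nonlinearity, the monotone Newton theorem gives convergence without a
restriction on $\dt$, but it does not bound the number of iterations
\cite{OR70,Bre20}. The classical mesh independence principle
\cite{ABPR86} presupposes a function space setting in which the
derivative is Lipschitz continuous and boundedly invertible, and the
standard such settings require uniform ellipticity. For these reasons
much work has gone into stabilised iterations, such as the L- and
M-schemes \cite{LR16,MP19,SMPS24,JMP25}, whose mesh-independent rates
are linear.

In this paper we keep the schemes, the Newton iteration and the initial
guess of \cite{DSS09,Sem10}, with no damping or regularisation. Our main
result, Theorem \ref{th:main}, replaces the condition $\dt\le Ch$ by
\begin{equation}\label{eq:criterion}
  \dt\,\Lambda^2\le c ,
\end{equation}
where $\Lambda$ is computed from first differences of the previous time
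level $u^{n-1}$. For power laws and non-negative data, $\Lambda$ is a
multiple of the discrete Lipschitz constant of $\sqrt{D(u^{n-1})}$. We
work on a cube in any dimension $d$, with periodic or time-independent
Dirichlet conditions. Second differences of $u^{n-1}$ enter only if
$d\ge2$ and the Dirichlet values are not constant.

Under the regularity assumptions of \cite{DSS09,Sem10}, $\Lambda$ is
bounded independently of $h$. The mesh then disappears from the time
step restriction, and the error after $k$ iterations is at most
$C(C\sqrt{\dt})^{2^k}$ (Corollary \ref{cor:smooth}). For Implicit Euler
with periodic conditions and $D'$ Lipschitz, it is enough that the
initial datum be Lipschitz: the criterion then holds at every step of a
time interval that does not depend on $h$ (Theorem \ref{th:many}).

For $D(u)=|u|^m$, $m>1$, and a pressure $u^m$ of class $C^\gamma$,
condition \eqref{eq:criterion} follows from $\dt\le ch^{2-\gamma}$
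(Corollary \ref{cor:power}). The case $\gamma=1$ includes the
Barenblatt profiles, which are used in the tests of \cite{DSS09,Sem10}
but do not have Lipschitz derivatives. Theorem \ref{th:lower} shows
that, for $0<\gamma<2$, the exponent $2-\gamma$ cannot be lowered
without losing the uniform bound on the number of iterations.

The idea of the proof is that one time step couples points within the
local diffusion length $\sqrt{\dt\,D}$. Under \eqref{eq:criterion}, the
coefficient $D+\Lambda^2h^2$ changes only by a small fraction of itself
over this length, however small it is. In suitably weighted norms the
Jacobian is therefore close to a fixed operator that obeys a maximum
principle. We use three classical tools: Glaeser's inequality
\cite{Gla63}, Brandt's reflection argument for difference quotients
\cite{Bra66}, and the affine invariant view of Newton's method
\cite{DH79}, in which one estimates the preconditioned Jacobian rather
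than its factors.

Section \ref{sec:scalar} describes the scheme, proves the convergence
theorem and applies it to diffusivities with Lipschitz derivative.
Section \ref{sec:pme} treats the porous medium equation and contains
the lower bound. Section \ref{sec:conclusions} lists the questions that
remain open.

\section{Scalar equations}
\label{sec:scalar}

\subsection{Numerical scheme}
Let $N\ge2$ and $h=1/(N+1)$, and consider the grid $\{0,h,\dots,1\}^d$.
We either prescribe time-independent values at the boundary nodes or
impose periodicity, in which case all nodes count as interior. We write
$x\sim y$ for nodes at distance $h$ and set
\[
\delta_{xy}v=v(y)-v(x),\quad
\Delta_hv(x)=\frac1{h^2}\sum_{y\sim x}\delta_{xy}v,\quad
\Lip_hv=\max_{x\sim y}\frac{|\delta_{xy}v|}h .
\]
A {\em flux} is a function $G(x,y)=-G(y,x)$ defined for $x\sim y$, and
$\dv G(x)=\sum_{y\sim x}G(x,y)$. We denote by $V$ the space of grid
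functions that vanish at the boundary nodes, and identify its elements
with their restrictions to the interior nodes.

The discrete elliptic operator of \cite{DSS09,Sem10}, written there as
$h^{-2}L_{D(\mathbf u)}\mathbf u$, is
\[
\Lop(u)(x)=\frac1{h^2}\sum_{y\sim x}Q(u(x),u(y)),\qquad
Q(s,t)=\frac{D(s)+D(t)}2\,(t-s).
\]
Equivalently,
\begin{equation}\label{eq:nondiv}
  \Lop(u)(x)=D(u(x))\Delta_hu(x)
  +\frac1{2h^2}\sum_{y\sim x}\delta_{xy}D(u)\,\delta_{xy}u .
\end{equation}
We abbreviate $g=u^{n-1}$. The new time level $u^n$ is a zero of the
map $F:g+V\to V$ given by
\begin{equation}\label{eq:F}
  F(u)=u-g-\theta\,\dt\,\Lop(u)-(1-\theta)\,\dt\,\Lop(g),
  \qquad \tfrac12\le\theta\le1 .
\end{equation}
Implicit Euler corresponds to $\theta=1$ and Crank--Nicolson to
$\theta=\frac12$. The Newton iterates are
\begin{equation}\label{eq:newton}
  u^{n,0}=g,\qquad u^{n,k+1}=u^{n,k}-F'(u^{n,k})^{-1}F(u^{n,k}).
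\end{equation}

\subsection{Assumptions and local scales}
We assume that $D\in C^1(\R)$ is non-negative and that, for some $m>1$,
$K\ge1$ and all $s\ne t$,
\begin{equation}\label{eq:H}\tag{H}
\begin{aligned}
  |D'(s)|&\le K\,D(s)^{1-1/m},\\
  |D'(t)-D'(s)|&\le K\left(D(s)^{1/m}+|t-s|\right)^{m-2}|t-s| .
\end{aligned}
\end{equation}
We put $\alpha=\min\{1,m-1\}$. The first inequality implies that
$D^{1/m}$ is Lipschitz with constant $K$.

The function $D(u)=|u|^m$ satisfies \eqref{eq:H} with $K=K(m)$. So
does, with $m=2$, every non-negative $D$ with Lipschitz derivative.
This is a consequence of Glaeser's inequality: if $f\ge0$ on $\R^d$,
$1<\gamma\le2$, and $\nabla f$ is $(\gamma-1)$-H\"older with constant
$H>0$, then
\begin{equation}\label{eq:glaeser}
  |\nabla f|\le2H^{1/\gamma}f^{1-1/\gamma}.
\end{equation}
Indeed, Taylor's formula gives $0\le f-t|\nabla f|+Ht^\gamma$ for all
$t>0$, and one takes $t=(f/H)^{1/\gamma}$, or $t\to0$ where $f=0$.

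Given $\Lambda>0$, let
\[ \sigma(x)=\left(D(g(x))+\Lambda^2h^2\right)^{1/2}. \]
We call $\Lambda$ {\em admissible} for $g$ if
\begin{equation}\label{eq:adm}
  \Lip_h\sqrt{D(g)}\le\Lambda
  \quad\text{and}\quad
  |\delta_{xy}g|\le\Lambda h\,\sigma(x)^{2/m-1}
  \ \text{ for all }x\sim y .
\end{equation}
For every $g$, all sufficiently large values are admissible. If $m=2$,
every positive $\Lambda\ge K\Lip_hg$ is admissible. The term
$\Lambda^2h^2$ appears only in the analysis; the scheme is not
modified.

Fix an admissible $\Lambda$ and define
\[
\eps=\Lambda\sqrt{\dt},\qquad a=\sigma^2,\qquad r=\sigma^{2/m},\qquad
\mu=\frac{\Lambda h}\sigma,\qquad \ell=\frac{\sqrt{\dt}\,\sigma}h .
\]
Here $r$ is the local scale of the unknown, and $\ell$ is the diffusion
length measured in cells. In estimates that involve a pair $x\sim y$,
these weights are evaluated at $x$. We shall often use that
\begin{equation}\label{eq:scales}
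\begin{gathered}
  \mu\le1,\qquad \mu\ell=\eps,\qquad \dt\,h^{-2}a=\ell^2,\\
  |\delta_{xy}g|\le\mu r,\qquad
  |\delta_{xy}\sigma|\le\Lambda h=\mu\sigma,\qquad
  |\delta_{xy}a|\le3\mu a .
\end{gathered}
\end{equation}
In particular $\sigma(y)\le2\sigma(x)$, so each weight has comparable
values at neighbouring nodes. On $V$ we introduce the norms
\[
\|z\|_0=\max_x\frac{|z(x)|}{r(x)},\qquad
\|z\|_1=\|z\|_0+\max_{x\sim y}\frac{\ell(x)|\delta_{xy}z|}{r(x)},
\]
and we use the same symbols for the induced operator norms. For
$R\ge0$ let
\[ B_R=\{u\in g+V:\ \|u-g\|_1\le R\eps\}. \]
Unless stated otherwise, $C$ denotes constants depending only on
$d,m,K$, and $C_R$ constants that may also depend on $R$.

If $u\in B_R$ and $R\eps\le1/(4K)$, then
\begin{equation}\label{eq:ball}
  |u-g|\le R\eps r\le \frac r{4K},\qquad |\delta_{xy}u|\le(R+1)\mu r .
\end{equation}
Hence $u(x)$ and all $u(y)$ with $y\sim x$ lie in the interval $I_x$
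with centre $g(x)$ and radius $(R+2)r(x)$.

\begin{lemma}\label{lem:local}
  Let $R\eps\le1/(4K)$. For all $s,t\in I_x$,
  \begin{equation}\label{eq:local}
    D(s)\le C_Ra,\quad |D'(s)|\le C_R\frac ar,\quad
    |D'(t)-D'(s)|\le C_R\frac ar\left(\frac{|t-s|}r\right)^\alpha .
  \end{equation}
  If $u\in B_R$, $y\sim x$, and $s,t$ lie between $u(x)$ and $u(y)$,
  then
  \begin{equation}\label{eq:osc}
    |D'(t)-D'(s)|\le C_R\,\mu\,\frac ar .
  \end{equation}
\end{lemma}
\begin{proof}
  Since $D(g(x))^{1/m}\le r$ and $D^{1/m}$ is Lipschitz, we have
  $D^{1/m}\le C_Rr$ on $I_x$. As $r^m=a$, the first two bounds follow.
  In the second line of \eqref{eq:H}, the factor
  $(D(s)^{1/m}+|t-s|)^{m-2}$ is at most $C_Rr^{m-2}$ if $m\ge2$, and at
  most $|t-s|^{m-2}$ if $m<2$. This gives the third bound.

  If $\mu\ge\frac12$, then \eqref{eq:osc} follows from the bound on
  $|D'|$. Otherwise $D(g(x))=(1-\mu^2)a\ge\frac34a$, and
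  \eqref{eq:ball} yields $D(u(x))^{1/m}\ge\frac34r-\frac14r=\frac r2$.
  Then \eqref{eq:H} gives $|D'(t)-D'(u(x))|\le C_Rr^{m-2}|t-u(x)|$ for
  $t\in I_x$, and we conclude by \eqref{eq:ball}.
\end{proof}

\subsection{A preconditioner for the Jacobian}
We shall compare all the Jacobian matrices with the operator
$P:V\to V$,
\begin{equation}\label{eq:P}
  Pz=z-\theta\,\dt\,\Delta_h(az).
\end{equation}
To estimate its inverse we need a classical bound for difference
quotients, in the spirit of \cite{Bra66}. We include the proof.

\begin{lemma}\label{lem:brandt}
  Let $v$ be a function on $h\Z^d$, let $x\sim y$, and let $\nu\ge1$ be
  an integer. If $|v|\le A$ and $h^2|\Delta_hv|\le B$ at all nodes $x'$
  with $|x'-x|_\infty\le\nu h$, then
  \[ |\delta_{xy}v|\le\frac{2dA}\nu+\nu B . \]
\end{lemma}
\begin{proof}
  We may assume $A>0$ and $h=1$. Choose coordinates
  $(\xi,\eta)\in(\Z+\frac12)\times\Z^{d-1}$ in which $x=(-\frac12,0)$
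  and $y=(\frac12,0)$. With $M=2dA/\nu^2+B$, set
  \[
  w=\frac{2A|\eta|^2}{\nu^2}+M\left(\xi(2\nu-\xi)+\tfrac14\right),\qquad
  Z(\xi,\eta)=v(\xi,\eta)-v(-\xi,\eta)-w(\xi,\eta).
  \]
  Consider the set $\frac12\le\xi\le\nu-\frac12$,
  $|\eta|_\infty\le\nu$. There $\Delta_hw=-4A/\nu^2-2B$, so
  $\Delta_hZ>0$. Where $\xi=\nu-\frac12$ or $|\eta|_\infty=\nu$ we have
  $w\ge2A$, so $Z\le0$. Finally,
  $Z(-\frac12,\eta)+Z(\frac12,\eta)=-4A|\eta|^2/\nu^2\le0$. At a
  positive maximum of $Z$ over this set, no neighbouring value would
  therefore be larger, contradicting $\Delta_hZ>0$. Hence
  $\delta_{xy}v\le w(\frac12,0)=M\nu$. The same argument applies to
  $-v$.
\end{proof}

\begin{proposition}\label{prop:P}
  There is $\eps_1\in(0,1]$, depending only on $d$, such that for
  $\eps\le\eps_1$ the operator $P$ is invertible and the following
  hold.
  \begin{itemize}
  \item[(i)] $\|P^{-1}f\|_1\le C\|f\|_0$ for all $f\in V$.
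  \item[(ii)] $\|P^{-1}\dv G\|_0\le C$ for every flux with
    $|G(x,y)|\le\ell r$.
  \item[(iii)] Suppose that in (ii) $G(x,y)=\delta_{xy}\Phi$, and that
    the problem is periodic, or $d=1$, or $\Phi$ is constant on the
    boundary. Then $\|P^{-1}\dv G\|_1\le C$.
  \end{itemize}
\end{proposition}
\begin{proof}
  We first pass to the whole lattice $h\Z^d$. In the periodic case we
  extend everything periodically. In the Dirichlet case we reflect
  across the faces of the cube, evenly for the weights and oddly for
  the elements of $V$. The values of $G$ on edges contained in a face
  do not affect $\dv G$ at interior nodes. We set them to zero and
  extend $G$ by $G(Sx,Sy)=-G(x,y)$ for each reflection $S$, so that
  $\dv G$ is odd. All these extensions are periodic and preserve the
  assumed bounds.

  Formula \eqref{eq:P} defines an operator on periodic lattice
  functions. It commutes with the reflections and coincides with the
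  original $P$ on odd functions. It is thus enough to study this
  operator, which we still call $P$. In case (iii) the extended flux is
  again of the form $\delta_{xy}\Phi$: for $d=1$ every flux has this
  form, with $\Phi$ not necessarily periodic, and for constant boundary
  values we subtract the constant from $\Phi$ and reflect oddly.

  In the first two steps, $w=\sigma^\beta$ with $0\le\beta\le3$.

  \smallskip
  {\em Step 1: if $z$ is periodic and $|Pz|\le w$, then $|z|\le Cw$.}
  Fix a node $x_0$ and put
  \[
  \sigma_0=\sigma(x_0),\qquad \rho=\sigma_0/\Lambda\ge h,\qquad
  p(x)=1+|x-x_0|^2/\rho^2 .
  \]
  By \eqref{eq:scales}, $\sigma\le C\sigma_0\sqrt p$. The second
  derivatives of $p^3$ are bounded by $Cp^2/\rho^2$, and $p$ changes by
  a bounded factor over a distance $h$. Hence, if $\eps_1$ is small,
  \[ \theta\,\dt\,a\,\Delta_h(p^3)\le C\eps^2p^3\le\tfrac12p^3 . \]
  The function $v=az$ satisfies
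  \[
  |v-\theta\,\dt\,a\Delta_hv|=a|Pz|\le\sigma^{\beta+2}\le Mp^3,\qquad
  M=C\sigma_0^{\beta+2}.
  \]
  Thus $Z=\pm v-2Mp^3$ satisfies $Z\le\theta\,\dt\,a\Delta_hZ$. Since
  $Z\to-\infty$ at infinity, it attains its maximum, and there
  $\Delta_hZ\le0$. So $Z\le0$ everywhere and $|v(x_0)|\le2M$, which is
  the claim. By homogeneity $P$ is injective, and hence invertible, on
  periodic functions.

  \smallskip
  {\em Step 2: if $z-\theta\,\dt\,\Delta_h(az+\Psi)=f$ on the lattice,
    with $|z|,|f|\le w$ and $|\delta_{xy}\Psi|\le aw/\ell$, then
    $\ell|\delta_{xy}z|\le Cw$.}
  This is immediate if $\ell(x)\le1$. Otherwise let
  $\nu=\lceil\ell(x)\rceil\le2\ell(x)$. On the cube
  $|x'-x|_\infty\le\nu h$ we have
  \[ |\sigma(x')-\sigma(x)|\le d\nu\Lambda h\le2d\eps\,\sigma(x)
  \le\tfrac12\sigma(x) \]
  for $\eps_1\le1/(4d)$, so all weights are comparable there to their
  values at $x$. On this cube the function $v=az+\Psi-\Psi(x)$
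  therefore satisfies
  \[ |v|\le Caw,\qquad
  h^2|\Delta_hv|=\frac{h^2}{\theta\,\dt}|z-f|\le\frac{Caw}{\ell^2}. \]
  Lemma \ref{lem:brandt} gives $|\delta_{xy}v|\le Caw/\ell$. The claim
  now follows from
  \[ a(x)\,\delta_{xy}z=\delta_{xy}v-\delta_{xy}\Psi-z(y)\,\delta_{xy}a \]
  and $|\delta_{xy}a|\le3\mu a\le3a/\ell$.

  Steps 1 and 2 with $w=r$ and $\Psi=0$ prove (i).

  \smallskip
  {\em Step 3: proof of (ii).}
  Let $G_i(x)=G(x,x+he_i)$ and $\delta_i^-v(x)=v(x)-v(x-he_i)$, so that
  $\dv G=\sum_{i=1}^d\delta_i^-G_i$. Put $\zeta=P^{-1}G_i$. Since
  $\ell r$ is a constant multiple of $\sigma^{1+2/m}$, Steps 1 and 2
  give $|\zeta|\le C\ell r$ and $|\delta^-_i\zeta|\le Cr$. We can write
  \[
  \delta_i^-(a\zeta)=a\,(\delta_i^-\zeta+q),\qquad
  q(x)=\frac{\delta_i^-a(x)}{a(x)}\,\zeta(x-he_i),
  \]
  where $|q|\le C\mu\ell r\le Cr$. Applying $\delta^-_i$ to
  $P\zeta=G_i$, we find $\delta_i^-G_i=P(\delta_i^-\zeta+q)-q$, that is,
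  \[ P^{-1}\delta_i^-G_i=\delta_i^-\zeta+q-P^{-1}q . \]
  By Step 1 the last term is also bounded by $Cr$. Summing over $i$
  proves (ii).

  \smallskip
  {\em Step 4: proof of (iii).}
  The function $z=P^{-1}\dv G$ satisfies $|z|\le Cr$ by (ii). It solves
  $z-\theta\,\dt\,\Delta_h(az+\Psi)=0$ with $\Psi=h^2\Phi/(\theta\,\dt)$,
  and $|\delta_{xy}\Psi|\le2ar/\ell$. After division by a constant,
  Step 2 applies with $w=r$.
\end{proof}

For $q\in V$ we have $P^{-1}[\theta\,\dt\,\Delta_h(aq)]=P^{-1}q-q$. Part
(i) therefore gives
\begin{equation}\label{eq:cancel}
  \left\|P^{-1}[\theta\,\dt\,\Delta_h(aq)]\right\|_j\le C\|q\|_j,
  \qquad j=0,1 .
\end{equation}
This is the estimate that removes the factor $\dt/h^2$ from the
analysis.

\subsection{Newton method}
The convergence proof rests on two bounds for the preconditioned
Jacobian. The first keeps the iterates in $B_R$, and the second gives
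the order of convergence.

\begin{proposition}\label{prop:J}
  Let $\eps\le\eps_1$ and $R\eps\le1/(4K)$. For all $u,v\in B_R$,
  \begin{align}
    \|I-P^{-1}F'(u)\|_j&\le C_R\,\eps,\qquad j=0,1,\label{eq:J1}\\
    \|P^{-1}(F'(u)-F'(v))\|_0&\le C_R\|u-v\|_0^\alpha .\label{eq:J2}
  \end{align}
\end{proposition}
\begin{proof}
  Let $\varphi(t)=\int_0^tD$, and let
  $E(s,t)=Q(s,t)-\varphi(t)+\varphi(s)$ be the error of the trapezoidal
  rule. With the flux $E_u(x,y)=E(u(x),u(y))$ we have
  \begin{equation}\label{eq:split}
    \Lop(u)=\Delta_h\varphi(u)+h^{-2}\dv E_u .
  \end{equation}
  The function $E$ is antisymmetric, and $e=\partial E/\partial t$ is
  given by
  \[
  e(s,t)=\frac{t-s}2\,\chi(s,t),\qquad
  \chi(s,t)=\int_0^1\left[D'(t)-D'(s+\lambda(t-s))\right]d\lambda .
  \]
  By \eqref{eq:ball} and \eqref{eq:osc}, for $s,t$ between $u(x)$ and
  $u(y)$,
  \begin{equation}\label{eq:e}
    |\chi(s,t)|\le C_R\,\mu a/r,\qquad |e(s,t)|\le C_R\,\mu^2a .
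  \end{equation}
  Fix $z\in V$. Differentiating \eqref{eq:split} gives
  \begin{gather*}
  F'(u)z=z-\theta\,\dt\,\Delta_h(D(u)z)-\theta\,\dt\,h^{-2}\dv G_u,\\
  G_u(x,y)=e(u(x),u(y))\,z(y)-e(u(y),u(x))\,z(x).
  \end{gather*}

  To prove \eqref{eq:J1}, put $b=(D(u)-D(g))/a$. Since
  $a=D(g)+\Lambda^2h^2$,
  \[
  (P-F'(u))z=\theta\,\dt\,\Delta_h(abz)+f,\qquad
  f=-\theta\eps^2h^2\Delta_hz+\theta\,\dt\,h^{-2}\dv G_u .
  \]
  From \eqref{eq:e} and $\dt\,h^{-2}a\mu^2=\eps^2$ we get
  $\|f\|_0\le C_R\eps^2\|z\|_0$. By \eqref{eq:ball} and
  \eqref{eq:local}, $|b|\le C_R\eps$. Moreover $\delta_{xy}D(u)$,
  $\delta_{xy}D(g)$ and $\delta_{xy}a$ are all bounded by $C_R\mu a$,
  so $|\delta_{xy}b|\le C_R\mu=C_R\eps/\ell$. Consequently
  $\|bz\|_j\le C_R\eps\|z\|_j$ for $j=0,1$. Now \eqref{eq:J1} follows
  from \eqref{eq:cancel} and Proposition \ref{prop:P}(i).

  To prove \eqref{eq:J2}, put $\omega=\|u-v\|_0\le1$ and
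  $q=(D(u)-D(v))z/a$. Then
  \[
  (F'(v)-F'(u))z=\theta\,\dt\,\Delta_h(aq)
  +\theta\,\dt\,h^{-2}\dv(G_u-G_v).
  \]
  We have $\|q\|_0\le C_R\omega\|z\|_0$, so the first term is controlled
  by \eqref{eq:cancel}. For the second, let $s,t$ be the values of $u$
  at $x,y$, in either order, and let $s',t'$ be the corresponding
  values of $v$. Then $|s-s'|+|t-t'|\le C\omega r$. Using
  \eqref{eq:ball}, \eqref{eq:local} and \eqref{eq:e}, we obtain
  \begin{align*}
    |e(s,t)-e(s',t')|
    &\le|t-s|\,|\chi(s,t)-\chi(s',t')|+C\omega r\,|\chi(s',t')|\\
    &\le C_R\,\mu a\,\omega^\alpha+C_R\,\mu a\,\omega .
  \end{align*}
  Hence $\dt\,h^{-2}|G_u-G_v|\le C_R\,\eps\,\omega^\alpha\|z\|_0\,\ell r$,
  and Proposition \ref{prop:P}(ii) completes the proof.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
  Let $D$ satisfy \eqref{eq:H} and let $\Lambda$ be admissible for
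  $g=u^{n-1}$. Assume one of the following:
  \begin{itemize}
  \item[(B1)] the problem is periodic, or $d=1$, or $g$ is constant on
    the boundary;
  \item[(B2)] $\sqrt{\dt}\,D(g)|\Delta_hg|\le\Lambda\sigma^{2/m}$ at
    the interior nodes.
  \end{itemize}
  There are positive constants $\eps_0$ and $C_*$, depending only on
  $d,m,K$ and with $C_*\eps_0\le\frac12$, such that if
  \[ \Lambda\sqrt{\dt}\le\eps_0, \]
  then the Newton iterates \eqref{eq:newton} are well defined and
  converge to a zero $u^n$ of $F$. At every node and for every $k\ge0$,
  \begin{equation}\label{eq:rate}
    |u^{n,k}-u^n|\le
    \left(C_*\Lambda\sqrt{\dt}\right)^{(1+\alpha)^k}
    \left(D(g)+\Lambda^2h^2\right)^{1/m},
  \end{equation}
  where $1+\alpha=\min\{2,m\}$. Moreover, for all $x\sim y$,
  \begin{equation}\label{eq:lipnew}
    |\delta_{xy}u^n|\le C_*\Lambda h\,\sigma(x)^{2/m-1}.
  \end{equation}
\end{theorem}
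\begin{proof}
  Let $\eps\le\eps_1$. We first show that the initial residual
  $F(g)=-\dt\,\Lop(g)$ satisfies
  \begin{equation}\label{eq:first}
    \|P^{-1}F(g)\|_1\le C_0\eps,\qquad C_0=C_0(d,m,K).
  \end{equation}
  Under (B2), formulas \eqref{eq:nondiv} and \eqref{eq:scales} give
  $|F(g)|\le(\eps+3d\eps^2)r$, and we apply Proposition
  \ref{prop:P}(i). Under (B1) we use \eqref{eq:split} to write
  \[ -F(g)=h^2\Delta_h\Phi+\dt\,h^{-2}\dv E_g,\qquad
  \Phi=\dt\,h^{-2}\varphi(g). \]
  Lemma \ref{lem:local} with $R=0$ gives
  $|\delta_{xy}\Phi|\le C\ell^2\mu r=C\eps\ell r$, so Proposition
  \ref{prop:P}(iii) controls the first term. Since
  $E(s,t)=\int_s^te(s,\xi)\,d\xi$, estimate \eqref{eq:e} with $R=0$
  gives $\dt\,h^{-2}|E_g|\le C\eps^2\mu r$, and part (i) controls the
  second. This proves \eqref{eq:first}.

  Fix $R=4C_0$. Choose $\eps_0\le\eps_1$ so small that
  $R\eps_0\le1/(4K)$ and that the right hand side of \eqref{eq:J1} is at
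  most $\frac14$. The map $u\mapsto u-P^{-1}F(u)$ then has Lipschitz
  constant $\frac14$ on the convex set $B_R$ in the norm
  $\|\cdot\|_1$. By \eqref{eq:first} it maps $B_R$ into itself. Its
  fixed point $u^n$ is the only zero of $F$ in $B_R$, and
  $\|u^n-g\|_1\le\frac43C_0\eps$.

  The ball $B^*=\{u\in g+V:\|u-u^n\|_1\le\frac43C_0\eps\}$ contains $g$
  and is contained in $B_R$. Let $u\in B^*$. By \eqref{eq:J1},
  $P^{-1}F'(u)$ is invertible, and its inverse has norm at most
  $\frac43$ in both norms. With $u_\lambda=u^n+\lambda(u-u^n)$, the
  next Newton iterate $u^+$ satisfies
  \[
  u^+-u^n=\left(P^{-1}F'(u)\right)^{-1}
  \int_0^1P^{-1}\left(F'(u)-F'(u_\lambda)\right)(u-u^n)\,d\lambda .
  \]
  From \eqref{eq:J1} we get
  $\|u^+-u^n\|_1\le\frac43\cdot\frac12\|u-u^n\|_1$. So all iterates are
  well defined, stay in $B^*$, and converge to $u^n$.

  From \eqref{eq:J2} we get
  $\|u^+-u^n\|_0\le C_1\|u-u^n\|_0^{1+\alpha}$, where $C_1\ge1$ depends
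  only on $d,m,K$. The numbers
  $\eta_k=C_1^{1/\alpha}\|u^{n,k}-u^n\|_0$ thus satisfy
  $\eta_{k+1}\le\eta_k^{1+\alpha}$ and $\eta_0\le C_1^{1/\alpha}R\eps$.
  This gives \eqref{eq:rate} with $C_*=C_1^{1/\alpha}(R+1)$, while
  \eqref{eq:lipnew} follows from \eqref{eq:ball}. Finally we decrease
  $\eps_0$ so that $C_*\eps_0\le\frac12$.
\end{proof}

\begin{remark}
  The proof also gives information on the linear systems. By
  \eqref{eq:J1}, all eigenvalues of $P^{-1}F'(u^{n,k})$ lie within
  distance $C\Lambda\sqrt{\dt}$ of $1$, for every $k$ and $h$. The
  Richardson iteration preconditioned by $P$ contracts by the same
  factor in $\|\cdot\|_0$. The matrix
  $P=(\diag(a)^{-1}-\theta\,\dt\,\Delta_h)\,\diag(a)$ does not change
  during the time step, and applying its inverse amounts to solving a
  symmetric positive definite system.
\end{remark}

\begin{remark}\label{rem:singular}
  The smallness of $\Lambda\sqrt{\dt}$ cannot be dropped, even if one
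  only asks that the iteration be defined. The function
  $D(u)=u^2(2-\sin(7\log|u|))$, $D(0)=0$, is non-negative and has a
  Lipschitz derivative. If $7\log A\in2\pi\Z$, then
  $D(A)+AD'(A)=-A^2$. Take $d=1$, $N$ odd, homogeneous Dirichlet
  conditions and $g(jh)=A\sin(j\pi/2)$, so that $\Lip_hg=A/h$. Then
  $\Lop(tg)=-h^{-2}tD(tA)\,g$ for all $t$, and hence
  \[ F'(g)g=\left(1-\theta\,\dt\,(\Lip_hg)^2\right)g . \]
  On each of these grids, the first Jacobian is singular when
  $\dt\,(\Lip_hg)^2=1/\theta$.
\end{remark}

\subsection{Diffusivities with Lipschitz derivative}
We now return to the setting of \cite{DSS09,Sem10}, which is case (b)
of the following statement.

\begin{corollary}\label{cor:smooth}
  Let $D\ge0$ on $\R$ have a locally Lipschitz derivative, and let
  $u^{n-1}$ be the sampling of a function $U$ on $[0,1]^d$. Assume that
  either
  \begin{itemize}
  \item[(a)] $U$ is Lipschitz and (B1) holds, or
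  \item[(b)] $U$ has a Lipschitz gradient.
  \end{itemize}
  There are $\tau_0>0$ and $C$, with $C\sqrt{\tau_0}\le\frac12$,
  depending only on $d$, $D$ and the norm of $U$ in $C^{0,1}$ or
  $C^{1,1}$ respectively, with the following property. For every $h$
  and every $\dt\le\tau_0$, the Newton iterates converge to a zero
  $u^n$ of $F$, and
  \[ \|u^{n,k}-u^n\|_\infty\le C\left(C\sqrt{\dt}\right)^{2^k}. \]
\end{corollary}
\begin{proof}
  Multiply $D$ by a smooth, non-negative, compactly supported function
  that equals $1$ on $[-\|U\|_\infty-2,\|U\|_\infty+2]$. By
  \eqref{eq:glaeser}, the product satisfies \eqref{eq:H} with $m=2$.
  In case (a) take $\Lambda=1+K\Lip U$. In case (b) add to this the
  quantity $d\,\|D(U)\|_\infty^{1/2}\Lip(\nabla U)$, which bounds
  $\sqrt{D(g)}\,|\Delta_hg|$; then (B2) holds for $\dt\le1$. In both
  cases $\Lambda$ is admissible, and $\Lambda$ and $\sigma$ are bounded
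  independently of $h$. So Theorem \ref{th:main} gives the claim for
  the modified diffusivity. By \eqref{eq:rate},
  $|u^{n,k}-g|\le2C_*\eps\sigma\le1$ if $\tau_0$ is small. The
  modification therefore affects neither the iterates nor their limit.
\end{proof}

Thus $O(\log\log(1/\mathrm{tol}))$ iterations reach a tolerance
$\mathrm{tol}$ on every grid. Like the theorems of \cite{DSS09,Sem10},
the corollary concerns one step and assumes regularity of the previous
time level. For periodic Implicit Euler, this regularity can be deduced
from that of the initial datum. The proof is a discrete version of
Bernstein's method (see \cite{Vaz07} for its use in the continuous
problem).

\begin{theorem}\label{th:many}
  Let $D\ge0$ on $\R$ have a Lipschitz derivative, so that
  \eqref{eq:H} holds with $m=2$. Let $\theta=1$, impose periodic
  conditions, and let $\Lip_hu^0\le L$ with $L>0$. There is
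  $c=c(d,K)>0$ such that, for every $h$ and all time levels
  $0=t^0<t^1<\dots\le c/L^2$, Theorem \ref{th:main} applies at every
  step with $\Lambda=2\sqrt d\,KL$. In particular, Newton's method
  converges quadratically at every step.
\end{theorem}
\begin{proof}
  For $e\in\{\pm e_1,\dots,\pm e_d\}$ write
  $\partial_ev(x)=(v(x+he)-v(x))/h$, and let $\partial_i=\partial_{e_i}$.
  Put $W(v)=\max_x(\sum_i|\partial_iv(x)|^2)^{1/2}$, so that
  $\Lip_hv\le W(v)\le\sqrt d\,\Lip_hv$. We claim that
  $u=g+\dt\,\Lop(u)$ implies
  \begin{equation}\label{eq:bern}
    W(u)\le W(g)+C\,\dt\,W(u)^3 .
  \end{equation}
  Let $p=(\partial_1u,\dots,\partial_du)$ and $W=W(u)$, and let $x$ be
  a node where $|p|=W$. Unless indicated otherwise, functions are
  evaluated at $x$. Set $S^2=\sum_e|\partial_ep|^2$. Then $hS\le CW$,
  and
  \[ p\cdot\Delta_hp=\tfrac12\Delta_h|p|^2-\tfrac12S^2\le-\tfrac12S^2 . \]
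  By \eqref{eq:nondiv},
  \[
  \Lop(u)=D(u)\Delta_hu+\frac12\sum_eb_e\,(\partial_eu)^2,\qquad
  b_e=\int_0^1D'(u+\lambda h\,\partial_eu)\,d\lambda ,
  \]
  and \eqref{eq:H} gives $|b_e|\le K(\sqrt{D(u)}+hW)$ and
  $|\partial_ib_e|\le KW$. The discrete product rule yields
  \begin{align*}
    \partial_i\left(D(u)\Delta_hu\right)
    &=D(u)\Delta_hp_i+b_{e_i}\,p_i\,(\Delta_hu+h\Delta_hp_i),\\
    \partial_i\left(b_e(\partial_eu)^2\right)
    &=(\partial_ib_e)\left(\partial_eu(x+he_i)\right)^2\\
    &\quad+b_e\,(\partial_ep_i)
      \left(\partial_eu(x)+\partial_eu(x+he_i)\right).
  \end{align*}
  At $x$, each of $|\Delta_hu|$, $h|\Delta_hp_i|$ and $|\partial_ep_i|$
  is at most $CS$. Using $hS\le CW$, we find
  \[
  \sum_ip_i\,\partial_i\Lop(u)
  \le-\tfrac12D(u)S^2+C\sqrt{D(u)}\,S\,W^2+CW^4\le CW^4 .
  \]
  Hence
  $W^2=\sum_ip_i(\partial_ig+\dt\,\partial_i\Lop(u))\le W\,W(g)+C\,\dt\,W^4$,
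  which proves \eqref{eq:bern}.

  We now argue by induction. Suppose that $W(u^j)\le2\sqrt d\,L$ for all
  $j<n$. Then $\Lambda$ is admissible for each of these levels, and
  $\Lambda^2(t^{j+1}-t^j)\le4dK^2c\le\eps_0^2$ if $c$ is small. So
  Theorem \ref{th:main} applies to the first $n$ steps, and
  \eqref{eq:lipnew} gives $W(u^j)\le CL$ for $j\le n$. Summing
  \eqref{eq:bern} over these steps, we obtain
  $W(u^n)\le\sqrt d\,L+Ct^nL^3\le2\sqrt d\,L$, again if $c$ is small.
\end{proof}

\section{The porous medium equation}
\label{sec:pme}
In this section $D(u)=|u|^m$ with $m>1$, and $g\ge0$. Solutions with a
moving front are not Lipschitz, and regularity is best measured on the
pressure $u^m$ \cite{Vaz07}.

\subsection{Time step restriction}
For a function $f$ on $\R^d$, we denote by $[f]_\gamma$ its
$\gamma$-H\"older constant if $0<\gamma\le1$, and the
$(\gamma-1)$-H\"older constant of $\nabla f$ if $1<\gamma\le2$.

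\begin{corollary}\label{cor:power}
  Let $D(u)=|u|^m$, $m>1$, let $g\ge0$, and assume (B1). Every positive
  $\Lambda\ge2^{m+1}\Lip_h(g^{m/2})$ is admissible. If $g^m$ is the
  sampling of a non-negative function $f$ on $\R^d$ with
  $[f]_\gamma\le H$, where $H>0$ and $0<\gamma\le2$, then the
  conclusions of Theorem \ref{th:main} hold with
  $\Lambda^2=4^{m+2}Hh^{\gamma-2}$ whenever
  \[ \dt\le\frac cH\,h^{2-\gamma},\qquad c=c(d,m)>0 . \]
\end{corollary}
\begin{proof}
  Only the second condition in \eqref{eq:adm} needs to be checked. Let
  $v=g^{m/2}$, $p=2/m$ and $\kappa=2^{m+1}$. Put $b=|\delta_{xy}v|$, so
  that $b\le\Lambda h/\kappa$; we may assume $b>0$. Then
  \[ |\delta_{xy}g|\le2b\,(v(x)+b)^{p-1}. \]
  For $1\le p\le2$ this follows from the mean value theorem. For $p<1$
  it follows from $|\delta_{xy}(v^p)|\le b\max\{v(x),v(y)\}^{p-1}$ and
  $\max\{v(x),v(y)\}\ge\frac12(v(x)+b)$. The right hand side increases
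  with $b$, so we may replace $b$ by $\Lambda h/\kappa$. Since
  $\sigma/\kappa\le v+\Lambda h/\kappa\le\sqrt2\,\sigma$, we obtain
  \[
  |\delta_{xy}g|\le\max\{2\sqrt2\,\kappa^{-1},2\kappa^{-p}\}\,
  \Lambda h\,\sigma^{p-1}\le\Lambda h\,\sigma^{p-1}.
  \]

  For the second statement it suffices to show that
  $|\delta_{xy}\sqrt f|\le2\sqrt{Hh^\gamma}$. For $\gamma\le1$ this
  follows from $|\delta_{xy}\sqrt f|^2\le|\delta_{xy}f|$. For
  $\gamma>1$, by \eqref{eq:glaeser} the function $f^{1/\gamma}$ is
  Lipschitz with constant $2H^{1/\gamma}$. As $\gamma/2\le1$, this gives
  $|\delta_{xy}\sqrt f|\le(2H^{1/\gamma}h)^{\gamma/2}$.
\end{proof}

For $\gamma=2$ the restriction does not involve the mesh. The pressure
of a Barenblatt profile has the form $(A-B|x-x_0|^2)_+$, so $\gamma=1$.
If its support lies in the cube, we obtain convergence of order
$\min\{2,m\}$, uniformly in $h$, for $\dt\le ch$.

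\begin{remark}
  In the proof of Theorem \ref{th:main}, assumption \eqref{eq:H} is
  used only through Lemma \ref{lem:local}. For $D(u)=u$ and $g\ge0$
  that lemma is immediate, with $m=\alpha=K=1$ and $|D|$ in place of
  $D$. Theorem \ref{th:main} and Corollary \ref{cor:power} therefore
  hold in this case too, with quadratic convergence.
\end{remark}

\subsection{A lower bound for the number of iterations}
It is a familiar observation that a Newton step moves a degenerate
front by at most one cell. To turn it into a lower bound we must show
that the solution of the scheme is of substantial size well beyond the
old front. We do this by a minimum principle for the fluxes, which is
valid also for Crank--Nicolson.

\begin{theorem}\label{th:lower}
  Let $d=1$, $D(u)=|u|^m$ with $m>1$, $0<\gamma<2$, $N$ odd and
  $\dt\le1$. Take $g(x)=(\frac12-x)_+^{\gamma/m}$, with Dirichlet
  conditions. Then $F$ has exactly one zero $u^n$, and the Newton
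  iterates are well defined. There is $c=c(m,\gamma)>0$ such that
  \[
  \|u^{n,k}-u^n\|_\infty\ge c\,\dt^{\frac{\gamma}{m(2-\gamma)}}
  \qquad\text{whenever}\qquad
  1\le k\le c\left(\frac{\dt}{h^{2-\gamma}}\right)^{\frac1{2-\gamma}} .
  \]
\end{theorem}
\begin{proof}
  By the convexity of $D$,
  \begin{equation}\label{eq:mono}
    \frac{\partial Q}{\partial t}(s,t)
    =\frac{D(s)+D(t)+D'(t)(t-s)}2\ge D(t)\ge0 ,
  \end{equation}
  and by antisymmetry $\partial Q/\partial s\le0$. Hence every matrix
  $F'(u)$ has non-positive off-diagonal entries and column sums at
  least $1$. Its inverse thus exists and has norm at most $1$ as an
  operator on $l^1$. By Hadamard's theorem \cite{OR70}, a $C^1$ map of
  $\R^N$ whose Jacobian has a uniformly bounded inverse is bijective.
  This proves the first two assertions.

  Label the node $\frac12+jh$ by $j$, where $|j|\le j_0=(N+1)/2$. Then
  \begin{equation}\label{eq:support}
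    u^{n,k}_j=0\qquad\text{for }j\ge k .
  \end{equation}
  Indeed this holds for $k=0$. If it holds for $k$, then at the interior
  nodes $j\ge k+1$ the residual vanishes and the row of the Jacobian is
  that of the identity, so the correction vanishes there.

  Set
  \[
  \Gamma=29(m+1)8^m,\quad
  \lambda=\left(\frac{\theta\,\dt}\Gamma\right)^{\frac1{2-\gamma}},\quad
  \nu=\left\lfloor\frac\lambda h\right\rfloor,\quad
  A^m=\frac{\Gamma\nu^2h^2}{\theta\,\dt}
     =\frac{(\nu h)^2}{\lambda^{2-\gamma}} .
  \]
  If $c$ is small, the values of $k$ in the statement satisfy
  $1\le k\le\nu$, so we may assume $\nu\ge1$. Then
  $\lambda^\gamma/4\le A^m\le(\nu h)^\gamma$. Also $j_0\ge10\nu$,
  because $\lambda\le\Gamma^{-1/2}<\frac1{20}$. In view of
  \eqref{eq:support}, it suffices to prove that
  \begin{equation}\label{eq:goal}
    u^n_\nu\ge(2\Gamma)^{-1/(m+1)}A .
  \end{equation}

  Let $u=u^n/A$ and $\bar g=g/A$. Then $\bar g$ is non-increasing,
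  $\bar g_j\ge1$ for $j\le-\nu$, and $\bar g_j=0$ for $j\ge0$. By
  homogeneity, the scheme reads $u_j-\bar g_j=M_{j-1}-M_j$ for
  $|j|<j_0$, where
  \[
  M_j=\Gamma\nu^2\left[Q(u_{j+1},u_j)
    +\frac{1-\theta}\theta\,Q(\bar g_{j+1},\bar g_j)\right],
  \qquad -j_0\le j<j_0 .
  \]
  Let $j$ be an index at which $M_j$ is smallest. The scheme, or the
  boundary condition, gives $u_j\ge\bar g_j$ and
  $u_{j+1}\le\bar g_{j+1}$. By the monotonicity of $Q$ we get
  $Q(u_{j+1},u_j)\ge Q(\bar g_{j+1},\bar g_j)\ge0$. Therefore all the
  $M_j$ are non-negative. With $\varphi(t)=|t|^mt/(m+1)$, it follows
  that
  \begin{equation}\label{eq:drop}
    \varphi(u_j)-\varphi(u_{j+1})\le\frac{M_j}{\Gamma\nu^2}
    \qquad\text{for all }j .
  \end{equation}
  Indeed, if $u_j<u_{j+1}$ the left hand side is negative, and otherwise
  it is at most $Q(u_{j+1},u_j)$ by \eqref{eq:mono}.

  For $j\ge0$ we have $M_j=\Gamma\nu^2Q(u_{j+1},u_j)\ge0$. In this range
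  $u_j$ is thus non-increasing, hence non-negative, and so $M_j$ is
  non-increasing as well. Put $w=u_\nu$ and suppose, contrary to
  \eqref{eq:goal}, that $\Gamma w^{m+1}<\frac12$. For $j\ge\nu$ we have
  $M_j\le\Gamma\nu^2w^m(u_j-u_{j+1})$. Summing over $\nu\le j\le2\nu$
  gives
  \[ M_{2\nu}\le\Gamma\nu w^{m+1}\le\frac\nu2 . \]
  Let $U=\max_{|j|\le2\nu}u_j\ge0$. For $|j|\le2\nu$,
  \[
  0\le M_j=M_{2\nu}+\sum_{i=j+1}^{2\nu}(u_i-\bar g_i)
  \le\frac\nu2+4\nu U-\sum_{i=j+1}^{2\nu}\bar g_i .
  \]
  For $j=-2\nu$ the last sum is at least $\nu$, so $U\ge\frac18$.
  Consequently $M_j\le8\nu U$ for $|j|\le2\nu$, and
  $w^{m+1}\le4U/\Gamma$. The maximum $U$ is attained at an index in
  $[-2\nu,0]$. Summing \eqref{eq:drop} from that index to $\nu-1$, which
  involves at most $3\nu$ terms, we find
  \[
  U^{m+1}\le w^{m+1}+\frac{24(m+1)U}\Gamma\le\frac{28(m+1)U}\Gamma
  <8^{-m}U .
  \]
  This contradicts $U\ge\frac18$ and proves \eqref{eq:goal}.
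\end{proof}

The data of Theorem \ref{th:lower} satisfy the assumptions of Corollary
\ref{cor:power} with $H=2$. For $\dt\le ch^{2-\gamma}$, estimate
\eqref{eq:rate} then shows that the error at the nodes $x\ge\frac12$ is
at most $C\,2^{-(1+\alpha)^k}h^{\gamma/m}$. If instead $\dt\le1$ and
$\dt/h^{2-\gamma}\to\infty$, then $\nu\to\infty$, and by
\eqref{eq:goal} the error at one of these nodes still exceeds
$c\,\nu^{\gamma/m}h^{\gamma/m}$ after $\nu$ iterations. In this sense
the exponent $2-\gamma$ is optimal. For $\gamma=1$, the number of
iterations needed to bring the error below $c\,\dt^{1/m}$ grows at
least linearly in $\dt/h$.

\section{Conclusions and future developments}
\label{sec:conclusions}
For the schemes of \cite{DSS09,Sem10}, the time step that guarantees
fast convergence of Newton's method is governed by the regularity of
the previous time level. Under the regularity assumed in those papers,
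the restriction $\dt\le Ch$ is not needed, and the convergence is
quadratic uniformly in $h$. For the porous medium equation with a
Lipschitz pressure, on the other hand, a linear restriction is
sufficient under (B1), and it is in general necessary for a bounded
number of iterations.

Several questions remain open. Theorem \ref{th:lower} shows that the
iteration is slow for large steps, not that it diverges, and we do not
know whether it converges for every $\dt$ when $D(u)=|u|^m$. The
criterion \eqref{eq:criterion} involves only the computed solution, but
we have proved that it propagates in time only in the setting of
Theorem \ref{th:many}. It would be useful to have such a result for
Crank--Nicolson and for moving fronts. We have not tried to optimise
the constants or to measure them numerically. Finally, the proofs use a
uniform grid and a scalar equation; finite elements on general domains
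and the sulfation system of \cite{ADN04} would require new estimates.

\end{document}
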